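\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\test}{\textsc{test}\xspace}
\newcommand{\alphabeta}{\textsc{alpha-beta}\xspace}
\newcommand{\scout}{\textsc{scout}\xspace}
\newcommand{\T}{\mathrm{TEST}}
\newcommand{\AB}{\mathrm{AB}}
\newcommand{\SC}{\mathrm{SCOUT}}

\title{AlphaBeta runs all its tests at once: a short proof that AlphaBeta and Test have the same branching factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computing the value of a game looks harder than comparing that value with a threshold. Yet Boige, Boumaza and Scherrer showed that, in their forward model of random games, AlphaBeta costs on average no more than all the threshold tests together, and has the branching factor of the hardest one. Their proof compares recursive formulas for expected costs. We give a shorter proof that works on one tree at a time. When AlphaBeta and the tests are run side by side, the window of AlphaBeta is precisely the set of tests that are still running. Hence the leaves read by AlphaBeta are the union of those read by the tests, and both claims follow by counting. The argument is one induction on the height. It uses no property of the random model, and not even the correctness of AlphaBeta. The same viewpoint also gives a short analysis of Scout.
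\end{abstract}

\section{Introduction}

We study two-player zero-sum games given by a tree of \emph{height} $h$ and \emph{branching degree} $b$, whose leaves hold integers between $-n$ and $n$. An algorithm pays one unit each time it reads a leaf. The \alphabeta algorithm~\cite{knuth} finds the value of the root, whereas \test~\cite{pearl80} only decides whether this value reaches a threshold $s$. There are $2n$ nontrivial thresholds, and trying them all is a naive way to solve the game.

The main theorem of Boige, Boumaza and Scherrer~\cite[Theorem~5.1]{bbs} compares the two approaches under their \textit{forward model}: \alphabeta is on average at least as fast as the naive method, but its cost grows at the same exponential rate. To prove this, they set up two coupled recurrences for the expected cost. They then show, by a double induction with four cases, that splitting a window in two cannot lower the total cost. The matching lower bound rests on a separate fact, invoked there without proof: narrowing a window cannot raise the cost.

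In this work, we obtain both bounds from one identity, valid on every tree:
\[
\{\text{leaves read by \alphabeta}\}=\bigcup_s\,\{\text{leaves read by \test with threshold }s\}.
\]
A union is at least as large as each of its parts, and at most as large as their total size. These are the two bounds required.

Sections~\ref{sec:notations} and~\ref{sec:forward} fix the setting. Section~\ref{sec:analysis} states the theorem, together with a by-product on \scout, and Section~\ref{sec:related} compares the argument with the classical description of the leaves that \alphabeta reads. The proof of the theorem is in Appendix~\ref{app:ab}.

\section{Notations and background}
\label{sec:notations}

\paragraph{Game formalism} Fix integers $n\geq1$ and $b\geq2$. The children of each node are ordered, and every algorithm scans them in this order. We follow the negamax convention: a leaf $N$ holds a value $W(N)\in\{-n,\ldots,n\}$, and an internal node has value $W(N)=\max_{N'}(-W(N'))$, where $N'$ ranges over its children.

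\paragraph{Windows and thresholds} For integers $\alpha\leq\beta$, we write $(\alpha,\beta]=\{\alpha+1,\ldots,\beta\}$, and we regard this \emph{window} as a set of thresholds. Passing from a node to a child turns a threshold $s$ into $1-s$. For integers $s$ and $v$,
\begin{equation}
\label{eq:flip}
s\in(\alpha,\beta]\iff 1-s\in(-\beta,-\alpha],
\qquad\text{and}\qquad
-v\geq s\iff\text{not }(v\geq1-s).
\end{equation}

\paragraph{Algorithmic complexity and branching factor} On a random tree of height $h$, we let $I_A(h)$ be the expected number of leaf readings made by an algorithm $A$. The \emph{branching factor} of $A$ is $r_A=\lim_{h\to\infty}I_A(h)^{1/h}$.

\section{The forward model}
\label{sec:forward}

The model of~\cite{bbs} assigns values from the top down, using a distribution $\mu$ on $\{-n,\ldots,n\}$. The root value has law $\mu$. Below a node of value $x$, a uniformly chosen child receives $-x$, and the others receive independent values with law $\mu$ conditioned on $\{-x,\ldots,n\}$. (The model presupposes that these conditional laws are defined.) Given the values of the children, their subtrees are generated independently by the same rule.

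\section{Average-case analysis of classic algorithms}
\label{sec:analysis}

\subsection{Analysis of TEST}

\begin{algorithm}[ht]
\DontPrintSemicolon
\lIf{$N$ is a leaf}{\Return{$W(N)$}}
$best\leftarrow-\infty$\;
\ForEach{child $N'$ of $N$}{
  $best\leftarrow\max(best,\,-\T(N',1-s))$\;
  \lIf{$best\geq s$}{\textbf{break}}
}
\Return{$best$}\;
\caption{$\T(N,s)$}
\label{alg:test}
\end{algorithm}

\paragraph{Algorithm description} Algorithm~\ref{alg:test} scans the children until one of them yields at least $s$. We say that a call \emph{cuts off} when it executes its \textbf{break}, even if this happens at the last child. Thus, at an internal node, $\T(N,s)\geq s$ exactly when the call cuts off. We write $L_\T(N,s)$ for the set of leaves it reads.

\paragraph{Complexity analysis} Let $I_\T^{s}(h)$ be the expected cost with threshold $s$, and $I_\T^{x,s}(h)$ the expected cost when the root value is fixed to $x$. As in~\cite{bbs}, we set
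\[
r_\T(s)=\lim_{h\to\infty}I_\T^s(h)^{1/h},\qquad r_\T=\max_{s\in(-n,n]}r_\T(s).
\]
For completeness, Appendix~\ref{app:limit} checks that the limit in this definition exists.

\subsection{Analysis of ALPHA-BETA}

\begin{algorithm}[ht]
\DontPrintSemicolon
\lIf{$N$ is a leaf}{\Return{$W(N)$}}
$best\leftarrow-\infty$\;
\ForEach{child $N'$ of $N$}{
  $a\leftarrow\max(\alpha,best)$\;
  $best\leftarrow\max(best,\,-\AB(N',-\beta,-a))$\;
  \lIf{$best\geq\beta$}{\textbf{break}}
}
\Return{$best$}\;
\caption{$\AB(N,\alpha,\beta)$, for $\alpha<\beta$}
\label{alg:ab}
\end{algorithm}

\paragraph{Algorithm description} Algorithm~\ref{alg:ab} is the version of \alphabeta analyzed in~\cite{bbs}. We have only named the running lower bound $a$, so that $\alpha$ always denotes the input. We write $L_\AB(N,\alpha,\beta)$ for the set of leaves it reads.

\paragraph{Complexity analysis} Let $I_\AB(h)$ be the expected cost with $\alpha=-n$ and $\beta=n$, and $I_\AB^{x,-n,n}(h)$ the expected cost when the root value is fixed to $x$. The following is~\cite[Theorem~5.1]{bbs}, with its lower bound made explicit (proof in Appendix~\ref{app:ab}).

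\begin{theorem}
\label{th:ab}
The cost of full-window \alphabeta lies between that of the hardest test and that of all the tests together, and the two algorithms have the same branching factor. For $h\geq0$ and $x\in\{-n,\ldots,n\}$:
\[
\max_{s\in(-n,n]}I_\T^{x,s}(h)\;\leq\;I_\AB^{x,-n,n}(h)\;\leq\sum_{s=-n+1}^{n}I_\T^{x,s}(h)
\qquad\text{and}\qquad r_\AB=r_\T.
\]
\end{theorem}

The idea is to read each line of Algorithm~\ref{alg:ab} as an operation on a family of tests. Raising $a$ discards the tests that have cut off. The recursive call sends the remaining tests into the next child together. The \textbf{break} occurs when none remain.

For example, take $n=1$ and $b=h=2$, with leaves $\ell_1,\ldots,\ell_4$ of values $0,1,1,-1$. The test with $s=0$ reads $\ell_1,\ell_2$, the test with $s=1$ reads $\ell_1,\ell_3,\ell_4$, and \alphabeta reads all four. Its only saving over the two tests is that it reads $\ell_1$ once.

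\subsection{Analysis of SCOUT}

\begin{algorithm}[ht]
\DontPrintSemicolon
\lIf{$\alpha\geq\beta$}{\Return{$\alpha$}}
\lIf{$N$ is a leaf}{\Return{$W(N)$}}
$a\leftarrow\alpha$\;
\ForEach{child $N'$ of $N$}{
  \lIf{$-\T(N',-a)>a$}{$a\leftarrow-\SC(N',-\beta,-a-1)$}
  \lIf{$a\geq\beta$}{\textbf{break}}
}
\Return{$a$}\;
\caption{$\SC(N,\alpha,\beta)$}
\label{alg:scout}
\end{algorithm}

\paragraph{Algorithm description} Algorithm~\ref{alg:scout} is the variant of Pearl's \scout used in~\cite{bbs}. It evaluates a child only after a test has shown that this child improves on $a$. Its first line implements the convention of~\cite[Appendix~A.3]{bbs} that an empty window costs nothing. A leaf may be read several times, and each reading is charged.

\paragraph{Complexity analysis} We define $I_\SC(h)$ and $I_\SC^{x,-n,n}(h)$ as for \alphabeta. Running \scout beside the tests gives the next result, on which Theorem~\ref{th:ab} does not depend (proof in Appendix~\ref{app:scout}).

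\begin{theorem}
\label{th:scout}
Full-window \scout costs no more than all the tests together. For $h\geq0$ and $x\in\{-n,\ldots,n\}$:
\[
I_\SC^{x,-n,n}(h)\leq\sum_{s=-n+1}^{n}I_\T^{x,s}(h)
\qquad\text{and}\qquad
\limsup_{h\to\infty}I_\SC(h)^{1/h}\leq r_\T.
\]
If $\mu$ gives positive mass to every value, then $r_\SC=r_\T$.
\end{theorem}

The upper bounds are~\cite[Theorem~5.2]{bbs}. The last assertion confirms, for fully supported $\mu$, an equality that was left open there.

\section{Related works}
\label{sec:related}

The \textit{forward model} and Theorem~\ref{th:ab} are due to Boige, Boumaza and Scherrer~\cite{bbs}. Their window-splitting inequality is a counterpart in expectation of one inclusion in our identity. The analysis of a game through threshold questions goes back to Pearl~\cite{pearl80}, and is similar in spirit to the zero-one principle for sorting networks~\cite{taocp}. It is well known that \alphabeta with a one-threshold window is \test, a fact that underlies MTD(f)~\cite{plaat}. It is also well known that narrower windows prune more.

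The closest earlier tool is the criterion for a leaf to be read, used in the analyses of \alphabeta with independent leaves~\cite{fuller,knuth,baudet,pearl82}. Pijls and de Bruin~\cite{pijls} give related characterizations in a broader setting. In minimax terms, let $A$ be the largest value branching off to the left of the path to a leaf at a max node, and $B$ the smallest such value at a min node. The leaf is then read if and only if $\max(\alpha,A)<\min(\beta,B)$. Our identity can be deduced from this criterion, so we regard it as implicit in the classical theory.

Our contribution is a direct proof of the identity, and its use for Theorem~\ref{th:ab}. The route through the criterion first relates the numbers returned by \alphabeta to true game values, according to whether these lie below, inside or above the window. This is the correctness theorem of~\cite{knuth}; see~\cite{nipkow,escardo} for recent formal proofs. It then computes the windows along a path, and finally compares the resulting conditions for different windows. Comparing the algorithms with each other avoids these steps: the true value of an internal node never appears in our proof of the identity.

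\section{Discussion and limitations}

\paragraph{Discussion} The agreement between \alphabeta and \test does not come from the \textit{forward model}. The identity holds on every finite ordered tree with integer leaves, including trees of varying degree and depth. The two bounds therefore hold for any distribution of trees with values in $\{-n,\ldots,n\}$, and $r_\AB=r_\T$ whenever the tests have branching factors.

\paragraph{Limitations} The argument compares branching factors without computing them. It leaves a factor of up to $2n$ between the two bounds, so it does not give equal branching factors for continuous values. For \scout, the lower bound does use the model, and we have not proved it for distributions without full support.

\appendix

\section{Proof material}

\subsection{Proof of Theorem~\ref{th:ab}}
\label{app:ab}

We begin with the identity. Part (ii) is there to carry the induction.

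\begin{proposition}
\label{prop:union}
\alphabeta reads the same leaves as the tests in its window taken together, and agrees with each of them. For every node $N$ and all integers $\alpha<\beta$:
\begin{enumerate}
\item[(i)] $L_\AB(N,\alpha,\beta)=\bigcup_{s\in(\alpha,\beta]}L_\T(N,s)$;
\item[(ii)] for each $s\in(\alpha,\beta]$, we have $\AB(N,\alpha,\beta)\geq s\iff\T(N,s)\geq s$.
\end{enumerate}
\end{proposition}

\begin{proof}
We argue by induction on the height of $N$. At a leaf, every call reads $N$ and returns its value.

At an internal node, run $\AB(N,\alpha,\beta)$ and all the calls $\T(N,s)$, $s\in(\alpha,\beta]$, side by side, one child at a time. With $best$ denoting the variable of \alphabeta, we maintain the invariant
\begin{equation}
\text{test $s$ has cut off}\iff best\geq s. \tag{$*$}
\end{equation}
It holds initially, when $best=-\infty$. It also shows that when \alphabeta cuts off, all the tests have done so, and no further leaf is read.

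Suppose that \alphabeta goes on to a child $N'$. It uses the window $(-\beta,-a]$, where $a=\max(\alpha,best)<\beta$. By $(*)$, the tests that go on to $N'$ are those with $s\in(a,\beta]$. By~\eqref{eq:flip}, the thresholds $1-s$ that they pass to $N'$ make up exactly $(-\beta,-a]$. So (i) for $N'$ says that, in the subtree of $N'$, \alphabeta reads the same leaves as the tests taken together. For each $s\in(a,\beta]$, (ii) for $N'$ and~\eqref{eq:flip} give
\[
-\AB(N',-\beta,-a)\geq s\iff-\T(N',1-s)\geq s.
\]
In words, $best$ reaches $s$ at this child exactly when test $s$ cuts off at this child. Since $best$ never decreases, $(*)$ is preserved.

Taking the union over the children gives (i). At the end, \alphabeta returns $best$, and test $s$ returns at least $s$ exactly when it has cut off, so $(*)$ is (ii).
\end{proof}

The theorem now follows by counting.

\begin{proof}[Proof of Theorem~\ref{th:ab}]
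Neither algorithm reads a leaf twice, so the cost of a call is the size of its set of leaves. By (i), on every tree with root $N$ and for every $t\in(-n,n]$,
\[
|L_\T(N,t)|\leq|L_\AB(N,-n,n)|\leq\sum_{s=-n+1}^{n}|L_\T(N,s)|.
\]
Taking expectations with the root value fixed to $x$ gives the two stated inequalities. Taking them with the root value drawn from $\mu$ gives
\[
\max_s I_\T^s(h)\leq I_\AB(h)\leq2n\max_s I_\T^s(h).
\]
The $h$-th roots of both outer terms tend to $\max_s r_\T(s)=r_\T$. Hence $r_\AB$ exists and equals $r_\T$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:scout}}
\label{app:scout}

Here we need the correctness of \test:
\begin{equation}
\label{eq:correct}
\T(N,s)\geq s\iff W(N)\geq s.
\end{equation}
This is clear at a leaf. At an internal node, the left side holds exactly when some child satisfies $-\T(N',1-s)\geq s$. By induction and~\eqref{eq:flip}, this inequality is equivalent to $-W(N')\geq s$, which proves~\eqref{eq:correct}. In particular, test $s$ cuts off at the first child with $-W(N')\geq s$.

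\begin{proof}[Proof of Theorem~\ref{th:scout}]
\textbf{Upper bounds.} We show by induction on the height that, if $\alpha\leq W(N)\leq\beta$, then $\SC(N,\alpha,\beta)$ returns $W(N)$ at a cost of at most $\sum_{s\in(\alpha,\beta]}|L_\T(N,s)|$. This is immediate if $\alpha=\beta$ or if $N$ is a leaf.

Otherwise, run \scout beside the tests. We maintain that $a$ is the maximum of $\alpha$ and the negated values of the children already scanned. When \scout goes on to a child $N'$, we have $a<\beta$, and the tests still running are those in $(a,\beta]$. The call $\T(N',-a)$ made by \scout is also the call made by test $a+1$, to which we charge it. If $-W(N')\leq a$, nothing else happens. If $-W(N')>a$, then $-\beta\leq W(N')\leq-a-1$, so the induction hypothesis applies to $\SC(N',-\beta,-a-1)$. This call sets $a$ to $-W(N')$, and costs no more than the calls made at $N'$ by the other running tests. When the loop ends, either all children have been scanned or $\beta\leq a\leq W(N)\leq\beta$. In both cases $a=W(N)$, which completes the induction.

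Applying this at the root and taking expectations gives the first bound. Averaging over $x$ and taking $h$-th roots gives the second.

\textbf{Lower bound.} Suppose that $\mu$ has full support, and let $s\in(-n,n]$ and $y\in\{-n,\ldots,n\}$. With positive probability, the first two children of the root have values $s$ and $y$: let the root have value $\max(-s,-y)$, and let a child attaining this maximum be the chosen one. Let $p>0$ be the least of these finitely many probabilities, which do not depend on the height. On this event $a=-s<n$ after the first child, so \scout runs \test with threshold $s$ on the second. Hence $I_\SC(h+1)\geq p\,I_\T^{y,s}(h)$. Averaging over $y\sim\mu$, taking roots and maximizing over $s$ gives $\liminf_h I_\SC(h)^{1/h}\geq r_\T$.
\end{proof}

\section{Existence of the branching factor of TEST}
\label{app:limit}

In~\cite{bbs}, $r_\T(s)$ is computed as a spectral radius. We record the routine justification.

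Give a call $\T(N,t)$ the \emph{type} $(W(N),t)$. Keep the finitely many types that occur with positive probability, at some depth, when the root has law $\mu$ and threshold $s$. By~\eqref{eq:correct}, the values of the children determine which of them a call enters. Let $M_{ij}$ be the expected number of calls of type $j$ made directly by a call of type $i$ at an internal node. Then $I_\T^s(h)=uM^h\mathbf 1$, where the row vector $u$ is the law of the root type.

The first child is always entered, so $M\mathbf 1\geq\mathbf 1$, and $M^h\mathbf 1$ is nondecreasing in $h$. By our choice of types, there are $K$ and $c>0$ such that each type $i$ satisfies $(uM^{k})_i\geq c$ for some $k\leq K$. With $\|\cdot\|$ denoting the maximum row sum norm, it follows that
\[
c\,\|M^h\|\leq I_\T^s(h+K)\leq\|M^{h+K}\|.
\]
Gelfand's formula states that $\|M^h\|^{1/h}$ tends to the spectral radius of $M$. Therefore $I_\T^s(h)^{1/h}$ tends to the same limit.

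\end{document}
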